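\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mech}{\mathcal{M}}

\title{\bf Utilitarian Distortion with Short Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much predicted information an ordinal mechanism needs in order to reach a given utilitarian distortion, when the prediction may be of \emph{any} kind. For one-sided matching with $n$ unit-sum agents, the best consistency achievable with a prediction of $b$ bits in total is
$\Theta\big(1+n^2/4^b+\sqrt{n/(b+1)}\big)$,
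and it is achieved together with the asymptotically optimal robustness $n^2$. We find the leading constant for $\log n\ll b\ll n$, and show that with several bits per agent the best consistency is $1+\Theta(2^{-b/n})$. When items come in many copies, we obtain the asymptotically exact number of bits for every constant consistency, in closed form. For example, consistency $2$ costs $\log_2(1/2+\pi/4)\approx 0.362$ bits per agent. Single-winner voting behaves very differently: under bounded robustness, $\log_2 m-1$ bits are asymptotically useless, whereas $\log_2 m$ bits are as good as the whole valuation profile.
\end{abstract}

\section{Introduction}
Collective decisions are usually made from rankings, although their quality depends on the cardinal values behind those rankings. The \emph{distortion} \citep{PR06} measures how much social welfare this can cost, and the cost is large. In one-sided matching with $n$ agents and unit-sum values, the best distortion is $\Theta(n^2)$ for deterministic mechanisms \citep{ABFV22} and $\Theta(\sqrt n)$ for randomized ones \citep{FFZ14}.

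\citet{FKV25} proposed to supplement the rankings with a possibly wrong \emph{prediction} about the values. A mechanism is then judged by its distortion when the prediction is accurate (\emph{consistency}) and when it is arbitrary (\emph{robustness}). They showed that the outcome depends heavily on what is predicted. In voting, the identity of the optimal candidate does not help, but the top value of each voter does. In matching, the full profile gives consistency $1$. Regarding this as too much to ask for, they considered the top $k$ values of each agent, and proved that these $nk$ numbers give consistency $\Theta(n/k)$. In this format, beating a lottery that uses no prediction at all takes $\Omega(n^{3/2})$ predicted numbers.

Each of these bounds is tight for one format. They leave open whether a small distortion requires a lot of information, or only the right information. We therefore ask:
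\begin{quote}
Over all predictions of a given length, whatever they encode, which consistency and robustness guarantees can be achieved?
\end{quote}

\subsection{Our Contribution}
We allow the prediction to be an arbitrary $b$-bit function of the instance. For one-sided matching, robustness $n^2$ costs nothing, and we prove (Theorem~\ref{thm:main}) that for every $b$ the best consistency is
\[
\Theta\left(1+\frac{n^2}{4^b}+\sqrt{\frac{n}{b+1}}\right).
\]
Thus each of the first $\frac34\log_2 n$ bits is worth a factor of four, at which point a deterministic mechanism has caught up with the best lottery. After that, the consistency falls as $1/\sqrt b$. For $\log n\ll b\ll n$ we determine it up to lower-order terms: it is $(1+o(1))\sqrt{n/(2b\ln 2)}$. For $4n\le b\le n\log_2(n/50)$ it is $1+\Theta(2^{-b/n})$, so consistency $1+\varepsilon$ takes $\log_2(1/\varepsilon)\pm O(1)$ bits per agent.

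As an illustration, take consistency $n^{1/4}$. Truncated profiles need $\Theta(n^{7/4})$ numbers for it, and listing the most valuable pairs of an optimal matching takes $\Theta(n^{3/4}\log n)$ bits. The right answer is $\Theta(\sqrt n)$ bits.

When the items consist of $o(n/\log n)$ types with several copies each, as the seats of schools do, we also find the exact tradeoff for constant consistency (Theorem~\ref{thm:copies}). As the numbers of agents and types grow, a fraction $\alpha$ of the optimal welfare costs exactly
\begin{equation}\label{eq:Z}
\log_2 Z(\alpha)\ \text{ bits per agent, where }\ Z(\alpha)=1-\alpha+\int_0^\alpha\Big(\frac{\alpha}{t}\Big)^{\alpha}\Big(\frac{1-\alpha}{1-t}\Big)^{1-\alpha}dt .
\end{equation}
For voting with $m$ candidates there is no gradual tradeoff. Under bounded robustness, the entire asymptotic benefit of predictions appears between $\log_2m-1$ and $\log_2m$ bits (Theorem~\ref{thm:voting}).

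The efficient predictions for matching describe \emph{when} agents should choose, rather than what they value. Our main mechanism fixes a list of random picking orders, and the prediction points to a lucky one. Its analysis requires a sharp lower bound on the exponentially small probability that random serial dictatorship does far better than its expectation. We get this bound by giving agents deadlines, and tilting their picking times so that each of them meets her deadline with probability $\alpha$. An early deadline is expensive to meet. However, every early deadline is caused by some other agent picking early, and this limits the total expense.

\subsection{Related Work and Discussion}
The closest work is that of \citet{FKV25}, whose settings we adopt. We use their voting mechanism, and their observation that robustness $n^2$ in matching only requires one agent to get her favorite item. Measuring untrusted predictions by their length goes back to \citet{ADJKR20} in online computation.

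A large literature \emph{elicits} cardinal information instead. For matching, $\Theta(\log n)$ value queries per agent are necessary and sufficient for constant distortion \citep{AFV26}, following work of \citet{ABFV22,ABFV24} and \citet{ES25}. For voting, \citet{MSW20} count the bits sent by each voter. Our lower bounds apply to any protocol that elicits $b$ bits beyond the rankings, since its transcript is a prediction. Our upper bounds do not give elicitation protocols, since a prediction may depend on all the values jointly. They are also information-theoretic: several of our mechanisms come from random coding, and we do not claim that they run in polynomial time.

Advice for matching has been studied under other restrictions. For unweighted online matching, \citet{DKR16} show that a ratio of $1-\varepsilon$ needs $\Omega(n\log(1/\varepsilon))$ bits and that $O(n/\varepsilon^5)$ suffice. \citet{CLRRW16} consider a message broadcast to agents who know only their own data, and prove that a $\rho$-approximation needs $\Omega(n/\rho^4)$ bits. With few item types, a short list of prices suffices in their model, whereas we need a linear number of bits. In neither model is the missing information the intensity of known rankings.

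We borrow several tools. Serial dictatorship over copied items is from \citet{ABFV24}. Lemma~\ref{lem:levels} adapts the salary adjustment process of \citet{CK81}. Lemma~\ref{lem:sample} is standard random coding, used for advice by \citet{BKKK11}. Arguments that remove one agent, as in Lemma~\ref{lem:mono}, appear in \citet{KVV90} and \citet{BCK11}. Market-clearing cutoffs are as in \citet{AL16}. Our hard instances build on the groups of identical agents of \citet{FFZ14} and \citet{ABFV22}, and on the triangular blocks used by \citet{DKR16}.

\section{Preliminaries}
There is a set $N$ of $n$ agents. In \emph{voting}, the outcome is one of $m$ candidates. In \emph{one-sided matching}, it is a bijection $\mu$ from the agents to $n$ items. Agent $i$ has a value $v_i(x)\ge0$ for each candidate or item $x$, with $\sum_xv_i(x)=1$. She reports a strict ranking $\succ_i$ such that $x\succ_iy$ implies $v_i(x)\ge v_i(y)$. Once the ordinal profile $\succ$ is fixed, $\bv$ always ranges over the valuation profiles that agree with it.

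\subsection{Welfare and Distortion}
The social welfare $\SW(z|\bv)$ of an outcome $z$ is the sum of the agents' values for it, and $\OPT=\max_z\SW(z|\bv)$. The distortion of $z$ is $\OPT/\SW(z|\bv)$. In matching we have $1\le\OPT\le n$, because a uniformly random matching has expected welfare $1$.

\subsection{Mechanisms with Short Predictions}
Let $K=2^b$ be a positive integer; $b$ itself need not be an integer. A \emph{$b$-bit format} is a function $P(\succ,\bv)\in[K]$. A deterministic mechanism $\mech$ receives $\succ$ and a prediction $p\in[K]$, which is \emph{accurate} if $p=P(\succ,\bv)$. The consistency and robustness of $\mech$ are, respectively,
\[
\sup_{\succ,\bv}\frac{\OPT}{\SW(\mech(\succ,P(\succ,\bv))|\bv)}
\qquad\text{and}\qquad
\sup_{\succ,\bv,p}\frac{\OPT}{\SW(\mech(\succ,p)|\bv)} .
\]
We call $\{\mech(\succ,p):p\in[K]\}$ the \emph{menu} of $\mech$ at $\succ$. The best format for $\mech$ points to the best outcome in the menu. So our task is to choose at most $K$ outcomes using only the rankings. The best of them determines the consistency, and the worst determines the robustness. A menu \emph{guarantees} a certain welfare if, for every $\bv$, one of its outcomes has at least that welfare.

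\section{Voting with Short Predictions}
\citet[Theorems 3.5 and 3.6]{FKV25} prove the following about predictions of the whole valuation profile. For every $\lambda\in[1,m]$, some mechanism has consistency at most $\lambda m$ and robustness at most $m^3/\lambda$, while consistency $o(\lambda m)$ forces robustness $\Omega(m^3/\lambda)$. Their lower bound holds for all formats, since any format can be computed from the profile. We locate, to within one bit, the length at which their tradeoff becomes available.

\begin{theorem}\label{thm:voting}
If $K\ge m$, then consistency $\lambda m$ and robustness $m^3/\lambda$ are achievable for every $\lambda\in[1,m]$. If $K\le m/2$, then every mechanism with bounded robustness has consistency $\Omega(m^2)$.
\end{theorem}
\begin{proof}
For the first claim, let the menu contain every candidate that the above mechanism outputs for some predicted profile that agrees with $\succ$. Both of its guarantees carry over.

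For the second, let $h=\lfloor3m/4\rfloor$. The candidates are $a_1,\dots,a_h$ and a set $D$ of $m-h$ others, one of which is $o$. There are $h$ voters. Voter $j$ ranks $a_j$ first, $o$ second, then the rest of $D$, and then the remaining candidates. The menu avoids $D$, because all candidates in $D$ have welfare $0$ if the voters value only their favorites. If $a_j$ is in the menu, let voter $j$ split her value equally over $D\cup\{a_j\}$. Otherwise, let her split it equally over $\{a_j,o\}$. Every candidate in the menu has welfare at most $4/m$, whereas $o$ has welfare at least $(h-K)/2=\Omega(m)$.
\end{proof}

\section{One-sided Matching with Short Predictions}
Let $C_n(K)$ be the best consistency of any matching mechanism, with any format that has $K=2^b$ possible predictions.

\begin{theorem}\label{thm:main}
The following hold, and in each case the upper bound is achieved with robustness at most $n^2$.
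\begin{enumerate}
\item[(i)] For all $n$ and $K$, $\ C_n(K)=\Theta\big(1+n^2/K^2+\sqrt{n/\ln(2K)}\big)$.
\item[(ii)] If $\ln K=\omega(\ln n)$ and $\ln K=o(n)$, then $C_n(K)=(1+o(1))\sqrt{n/(2\ln K)}$.
\item[(iii)] If $16\le K^{1/n}\le n/50$, then $C_n(K)=1+\Theta(K^{-1/n})$.
\end{enumerate}
\end{theorem}

We deal with robustness first, following \citet[Lemma 4.1]{FKV25}. Suppose that a matching in the menu gives nobody her favorite item. Let every agent point to the holder of her favorite, and trade along a cycle. This uses only the rankings, hurts nobody, and leaves welfare at least $1/n$. Hence any menu can be made $n^2$-robust without harming its consistency. Conversely, fixing the prediction gives a deterministic ordinal mechanism, and these have distortion $\Omega(n^2)$ \citep[Theorem 1]{ABFV22}. From now on we only discuss consistency.

\subsection{Serial Dictatorships and Random Menus}
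In a \emph{serial dictatorship}, agents take turns picking their favorite remaining item. For the analysis, we fix an optimal matching $\mu^*$, call $w_i=v_i(\mu^*(i))$ the \emph{weight} of agent $i$, and write $w(S)=\sum_{i\in S}w_i$. We number the agents so that $w_1\ge\dots\ge w_n$; in particular, $w_i\le\OPT/i$. The mechanisms do not know this numbering. Agent $i$ is \emph{satisfied} if she gets $\mu^*(i)$ or an item that she ranks higher.

\begin{lemma}\label{lem:mono}
If a sequence of agents is a subsequence of another, then every item picked in the serial dictatorship of the shorter sequence is also picked in that of the longer one.
\end{lemma}
\begin{proof}
Use induction along the longer sequence. Suppose that an agent picks $x$ in the shorter run. In the longer run she faces a subset of the same items, so either $x$ is already gone or she picks it.
\end{proof}

\begin{lemma}\label{lem:small}
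Let $d\in[n]$.
\begin{enumerate}
\item[(i)] Some menu of $d$ matchings guarantees both $\frac1d\sum_{i>n/d}w_i$ and $w_i$ for every $i>n/d$.
\item[(ii)] Some menu of $d$ matchings guarantees $d/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), run a serial dictatorship with $d$ copies of each item. The $r$-th matching gives the $r$-th copies to the agents who picked them, and is completed arbitrarily. At most $n/d$ items run out. So all but at most $n/d$ agents are satisfied in one of the $d$ matchings, which gives both bounds.

For (ii), let $d$ fixed agents pick first, in each of the $d$ cyclic shifts of a fixed order. The $r$-th picker gets one of her top $r$ items. Over the $d$ matchings, each of these agents therefore collects at least the sum of her top $d$ values, which is at least $d/n$. The average welfare is thus at least $d/n$.
\end{proof}

\begin{lemma}\label{lem:sample}
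Fix $\succ$ and $\gamma\le1$. Consider a random menu of at most $K_0$ matchings whose distribution does not depend on $\bv$. Suppose that, for every $\bv$, it contains a matching of welfare at least $\gamma\OPT$ with probability at least $p$. Then some menu of size $n^{O(1)}K_0/p$ guarantees $(\gamma-2n^{-2})\OPT$.
\end{lemma}
\begin{proof}
Put two profiles in the same class if they agree after all values are rounded down to multiples of $n^{-3}$. There are at most $(n^3+1)^{n^2}$ classes; choose a representative of each. By a union bound, with positive probability the union of $\lceil n^2\ln(n^3+1)/p\rceil$ independent random menus succeeds for all representatives. Within a class, the welfare of any matching varies by at most $n^{-2}$. The claim follows since $\OPT\ge1$.
\end{proof}

\subsection{Predicting Priority Levels}
We begin with long predictions, since the mechanism for them is a component of the later ones.

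\begin{mechanism}\label{mech:levels}
The prediction consists of a set $F$ of agents and an integer level $\beta_i\ge0$ for each $i\in F$. The agents of $F$ pick in decreasing order of level, with ties broken by a fixed public order.
\end{mechanism}

\begin{lemma}\label{lem:levels}
Let $|F|=s$ and $\delta>0$, and let $W$ be the largest welfare of a partial matching of $F$. There are levels with $\sum_{i\in F}\beta_i\le s/\delta$ for which Mechanism~\ref{mech:levels} gives the agents of $F$ total value at least $(1-\delta)W$.
\end{lemma}
\begin{proof}
Let $\eta=\delta W/s$. Each $i\in F$ lists all offers $(x,\beta)$, where $x$ is an item and $\beta\ge0$ is an integer, in decreasing order of the utility $v_i(x)-\eta\beta$. Ties are broken in favor of smaller $\beta$, and then by $\succ_i$. While some agent is unassigned, she makes the next offer on her list. Each item keeps the offer with the highest level, breaking ties by the public order, and rejects the others.

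Whenever an agent is unassigned, some item $x$ has never received an offer, so she has not yet offered $(x,0)$. Hence all offers that are made have non-negative utility, and the process ends. Let $(\mu(i),\beta_i)$ be the final offer of $i$. Then $\eta\sum_i\beta_i\le\sum_iv_i(\mu(i))\le W$, which is the claimed bound on the levels.

If $x\succ_i\mu(i)$, then $i$ offered $(x,\beta_i)$ and was rejected. So the final holder of $x$ precedes $i$ in the picking order. By induction along this order, Mechanism~\ref{mech:levels} returns $\mu$.

Finally, let $\pi_x$ be the level of the final holder of $x$, or $0$ if there is none. The offer $(x,\pi_x+1)$ is never rejected, so it does not precede the final offer of any agent. Thus
\[
v_i(\mu(i))-\eta\pi_{\mu(i)}\ge v_i(x)-\eta\pi_x-\eta\qquad\text{for all $i\in F$ and all $x$.}
\]
Sum this over the pairs $(i,x)$ of an optimal partial matching of $F$. Since $\sum_i\pi_{\mu(i)}$ is the sum of $\pi_x$ over all items, we get $\sum_iv_i(\mu(i))\ge W-s\eta=(1-\delta)W$.
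\end{proof}

We call a set of $s$ agents, together with levels that sum to at most $s/\delta$, an \emph{$(s,\delta)$-front}. The number of such fronts is
\begin{equation}\label{eq:fronts}
\binom ns\binom{s+\lfloor s/\delta\rfloor}{s}\le\binom ns\big(e(1+1/\delta)\big)^s\le\Big(\frac{e^2(1+1/\delta)\,n}{s}\Big)^s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $y=K^{1/n}$. For the upper bound, take $F=N$ and $\delta=e/(y-e)$. By the first inequality in \eqref{eq:fronts} there are at most $K$ fronts, and the consistency is at most $1/(1-\delta)=1+e/(y-2e)\le1+5/y$.

For the lower bound, let $h=\lceil44y\rceil\le n-1$ and $g=\lfloor(n-1)/h\rfloor$. Everybody ranks an item $o$ first, and one agent values only $o$. Split the other agents into $g$ groups with sizes $h_j\in[h,2h]$. Group $j$ has $h_j$ items of its own, which its members rank right after $o$ in a common order. Number the members of each group uniformly at random. The $r$-th member has value $1/(4h)$ for each of the first $r$ items of her group, and puts the rest of her value on $o$. We say that she \emph{misses} if she gets none of these $r$ items. Then $\OPT\ge V:=1+(n-1)/(4h)$, and a matching with $D$ misses has welfare at most $V-D/(4h)$.

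Fix a matching. To bound the probability that $D\le g$, we may assume that each group holds its own items, since giving it the missing ones only reduces $D$. The misses in group $j$ are then the excedances of a uniformly random permutation of $[h_j]$. Excedances have the same distribution as descents \citep[Section 1.4]{Sta12}. A permutation with $d$ descents is determined by assigning each element to one of $d+1$ increasing runs. Therefore
\[
\Pr[D\le g]\le\sum_{d_1+\dots+d_g\le g}\ \prod_j\frac{(d_j+1)^{h_j}}{h_j!}\le4^g\,2^{2hg}\Big(\frac eh\Big)^{n-1}\le\Big(\frac{8e}h\Big)^{n-1}.
\]
Since $K\le(2y)^{n-1}$ and $16ey<h$, there is a numbering for which every matching in the menu has more than $g$ misses. As $V\le3g/2$, each of them has welfare at most $(1-\frac1{6h})V$. So the consistency is at least $1+\frac1{6h}$.
\end{proof}

\subsection{Predicting Less than One Bit per Agent}
We now come to the main upper bound.

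\begin{mechanism}\label{mech:orders}
A list of orders of $N$ is fixed in advance, given the rankings. The prediction names a small front and one order from the list. The front picks first, as in Mechanism~\ref{mech:levels}. The other agents then pick in the named order.
\end{mechanism}

We generate an order by giving each agent a \emph{time} $t_i\in[0,1]$, with smaller times picking earlier. For $\alpha\in(0,1)$ and a \emph{deadline} $\theta\in(0,\alpha]$, define the probability density
\[
\kappa_\theta(t)=\begin{cases}\alpha/\theta,&0\le t\le\theta,\\(1-\alpha)/(1-\theta),&\theta<t\le1.\end{cases}
\]
A time drawn from $\kappa_\theta$ meets the deadline with probability $\alpha$. The density $\kappa_\alpha$ is uniform, and we set $\kappa_\theta=\kappa_\alpha$ for $\theta>\alpha$.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1/10]$ there are $\alpha_0>0$ and $A\ge1$ such that, whenever $n^{-1/2}\le\alpha\le\alpha_0$, some menu of size at most $n^A\exp\big((\frac12+3\delta)\alpha^2n\big)$ guarantees $(1-4\delta)\alpha\OPT$.
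\end{theorem}
\begin{proof}
Throughout, $\alpha_0$ is sufficiently small in terms of $\delta$. Partition the agents into
\[
N_1=\{i\le\alpha^{9/8}n\},\qquad N_2=\{\alpha^{9/8}n<i\le\alpha^{1/2}n\},\qquad N_3=\{i>\alpha^{1/2}n\}.
\]
Let $s=\lceil\alpha|N_1|\rceil\le\alpha^{17/8}n+1\le2\alpha^2n$. We apply Lemma~\ref{lem:sample} to the following random menu. Draw independent uniform times, and include the outcome of Mechanism~\ref{mech:orders} for the resulting order and every $(s,\delta)$-front. Also include the menu of Lemma~\ref{lem:small}(i) with $d=\lceil\alpha^{-1/2}\rceil$. By \eqref{eq:fronts}, and since $\alpha^{17/8}\ln(1/\alpha)=o(\alpha^2)$, the size $K_0$ of this menu satisfies
\begin{equation}\label{eq:K0}
\ln K_0\le\delta\alpha^2n+O_\delta(\ln n).
\end{equation}

Fix $\bv$. If $w(N_3)\ge2\alpha^{1/2}\OPT$, then Lemma~\ref{lem:small}(i) already gives $\alpha\OPT$. So assume that $w(N_3)<2\alpha^{1/2}\OPT$. Take the front $F=\{1,\dots,s\}\subseteq N_1$ with the levels of Lemma~\ref{lem:levels}. Its agents get total value at least $(1-\delta)w(F)\ge(1-\delta)\alpha w(N_1)$.

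\medskip\noindent{\bf Step 1: Tilting the times.}
We define a distribution $\nu$ on the times. The agents of $N_1\cup N_3$ get independent uniform times. Consider the \emph{auxiliary run} in which only the agents of $N_3$ pick. For $i\in N_2$, let $\theta_i$ be the time at which $\mu^*(i)$ is picked in this run, or $\alpha$ if it is not picked before time $\alpha$. Given these deadlines, the agents $i\in N_2$ draw their times independently from $\kappa_{\theta_i}$. The density of $\nu$ on $[0,1]^n$ is $f=\prod_{i\in N_2}\kappa_{\theta_i}(t_i)$.

\medskip\noindent{\bf Step 2: The welfare under $\nu$.}
Each $i\in N_2$ has $t_i<\theta_i$ with probability $\alpha$. Call her \emph{unlucky} if this happens but she is not satisfied in the actual run. Let $\tau=\alpha^{5/4}$. Deadlines smaller than $\tau$ are the times of distinct agents of $N_3$, so in expectation there are at most $\tau n$ of them. They account for at most $\alpha\tau n=\alpha^{9/4}n$ unlucky agents in expectation.

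For the other deadlines, let $X(u)$ be the set of items picked by time $u$ in the actual run, including the picks of $F$. Define $X^{-i}(u)$ in the same way with agent $i$ deleted, and $Y(u)$ in the same way for the auxiliary run. By Lemma~\ref{lem:mono}, both $X^{-i}(u)$ and $Y(u)$ are subsets of $X(u)$. Each agent has time at most $\alpha$ with probability at most $2\alpha$. So, for $u\le\alpha$,
\[
\E_\nu|X(u)\setminus Y(u)|\le s+2\alpha|N_1\cup N_2|\le4\alpha^{3/2}n .
\]
If $i$ is unlucky and $t_i=u$, then $\mu^*(i)\in X^{-i}(u)\setminus Y(u)$. For fixed $u$, this set does not depend on $t_i$. Moreover, given all other times, $t_i$ has density $\alpha/\theta_i$ on $[0,\theta_i]$. Hence
\[
\sum_{i\in N_2}\nu\big(\theta_i\ge\tau,\ i\text{ is unlucky}\big)\le\frac\alpha\tau\int_0^\alpha\sum_{i\in N_2}\nu\big(\mu^*(i)\in X(u)\setminus Y(u)\big)\,du\le4\alpha^{9/4}n .
\]
Every weight in $N_2$ is at most $\OPT/(\alpha^{9/8}n)$, so
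\[
\E_\nu[\SW]\ge(1-\delta)\alpha w(N_1)+\alpha w(N_2)-5\alpha^{9/8}\OPT\ge(1-2\delta)\alpha\OPT .
\]
Since $\SW\le\OPT$, the event $\mathcal G=\{\SW\ge(1-3\delta)\alpha\OPT\}$ satisfies $\nu(\mathcal G)\ge\delta\alpha$.

\medskip\noindent{\bf Step 3: The cost of the tilt.}
Let $\rho(\theta)=\int_0^1\kappa_\theta(t)^{1+\delta}dt$. We have $\rho\ge1$ by Jensen's inequality, and $\rho(\theta)=1$ for $\theta\ge\alpha$. For $\theta<\alpha$, the inequality $(1-z)^\delta\le1-\delta z$ gives
\[
\rho(\theta)-1\le\alpha\big((\alpha/\theta)^\delta-1\big)-(1-\alpha)\delta(\alpha-\theta).
\]
Therefore
\[
\int_0^1(\rho(\theta)-1)\,d\theta\le\delta\alpha^2\Big(\frac1{1-\delta}-\frac{1-\alpha}2\Big)\le\delta\alpha^2\Big(\frac12+2\delta\Big).
\]
The deadlines below $\alpha$ are the times of distinct agents of $N_3$, and the times of $N_3$ are independent and uniform. It follows that
\[
\E_\nu[f^\delta]=\E\prod_{i\in N_2}\rho(\theta_i)\le\E\prod_{j\in N_3}\rho(t_j)\le\exp\big(\delta(\tfrac12+2\delta)\alpha^2n\big).
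\]
Set $\Lambda=(2/(\delta\alpha))^{1/\delta}\exp((\frac12+2\delta)\alpha^2n)$. Markov's inequality gives $\nu(f>\Lambda)\le\delta\alpha/2$. Under uniform times, $\mathcal G$ thus has probability at least
\[
\frac{\nu(\mathcal G\cap\{f\le\Lambda\})}{\Lambda}\ge\frac{\delta\alpha}{2\Lambda}=n^{-O_\delta(1)}\exp\big(-(\tfrac12+2\delta)\alpha^2n\big).
\]
The theorem follows from \eqref{eq:K0} and Lemma~\ref{lem:sample}, since $2n^{-2}\le2\alpha^4\le\delta\alpha$.
\end{proof}

\subsection{Predicting Logarithmically Many Bits}
Because of the factor $n^A$, Theorem~\ref{thm:upper} does not cover the shortest predictions. For these, we take a union bound over the few heaviest pairs of $\mu^*$ only.

\begin{lemma}\label{lem:few}
Let $k\le n$ and $1\le s\le k/4$ be integers. Some menu of size $\lceil2k(1+16sn/k^2)^s\ln n\rceil$ guarantees $s\,w_k$.
\end{lemma}
\begin{proof}
Run a serial dictatorship in uniformly random order. For $i\le k$, call the pair $(i,\mu^*(i))$ intact if $i$ has not yet picked and $\mu^*(i)$ is still available. Each step destroys at most two pairs. So in each of the first $k/4$ steps, whatever the history, with probability at least $k/(2n)$ the picker belongs to an intact pair, and is therefore satisfied.

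These steps contain $s$ disjoint blocks of $\lfloor k/(4s)\rfloor\ge k/(8s)$ consecutive steps. Given the past, each block satisfies such an agent with probability at least $1-e^{-z}\ge z/(1+z)$, where $z=k^2/(16sn)$. Hence at least $s$ of the first $k$ agents are satisfied with probability at least $(1+1/z)^{-s}$. Given the rankings, this event is determined by the order and the $k$ pairs, and there are at most $n^{2k}$ choices for the pairs. By a union bound, with positive probability the stated number of independent orders handles all of these choices.
\end{proof}

\begin{theorem}\label{thm:short}
For all $n\ge2$ and all $K$, $\ C_n(K)=O\big(n^2/K^2+\sqrt{n/\ln n}\big)$.
\end{theorem}
\begin{proof}
Since $C_n(1)\le n^2$, we may assume that $K\ge4$ and that $n$ is large. Let $d=\min\{n,\lfloor K/4\rfloor\}$, and start with both menus of Lemma~\ref{lem:small}. Write $\ALG$ for the best welfare in the final menu. Then
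\begin{equation}\label{eq:head}
\sum_{i\le n/d}w_i\le\frac nd\le\Big(\frac nd\Big)^2\ALG,\qquad\text{and}\qquad w_i\le\ALG\ \text{ for }i>n/d .
\end{equation}

\noindent{\bf Case 1: $K\le n^{3/4}$.}
Add the menu of Lemma~\ref{lem:small}(i) with parameter $d'=\min\{d,\lceil\sqrt n\rceil\}$. The agents $i>n/d'$ weigh at most $d'\ALG$ in total, and there are at most $\sqrt n$ agents with $n/d<i\le n/d'$. By \eqref{eq:head}, the consistency is $O(n^2/K^2+\sqrt n)=O(n^2/K^2)$.

\medskip\noindent{\bf Case 2: $K>n^{3/4}$.}
Let $c=\sqrt{n/\ln n}$, and add the menu of Lemma~\ref{lem:small}(i) with parameter $\lceil c\rceil$. The agents $i>n/c$ then weigh at most $\lceil c\rceil\ALG$. By \eqref{eq:head}, the agents $i\le2c$ weigh at most $((n/d)^2+2c)\ALG$.

The remaining agents lie in the intervals $(r_j,2r_j]$, where $r_j=2^{-j}\sqrt{n\ln n}$ and $1\le j\le\log_2\ln n$. For each such $j$, add the menu of Lemma~\ref{lem:few} with $k_j=\lceil r_j\rceil$ and $s_j=\lfloor\ln n/(50j)\rfloor\ge\ln n/(100j)$. We have
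$(1+16s_jn/k_j^2)^{s_j}\le4^{js_j}\le n^{0.03}$.
So all the menus added in this case have total size $o(n^{3/4})$, and the final menu has at most $K$ matchings. The agents in $(r_j,2r_j]$ weigh at most $2r_j\ALG/s_j\le200j2^{-j}c\,\ALG$. These bounds sum to $O(c)\ALG$.
\end{proof}

\subsection{No Format Does Better}
We next prove the two lower bounds that match Theorems~\ref{thm:upper} and~\ref{thm:short}.

\begin{theorem}\label{thm:lower1}
$C_n(K)=\Omega(n^2/K^2)$.
\end{theorem}
\begin{proof}
Let $g=\lfloor(n-1)/(2K+1)\rfloor$. If $g=0$, the claim is trivial. Otherwise, let everybody rank an item $o$ first, and form $g$ disjoint groups of $2K+1$ agents. Group $j$ ranks its own item $x_j$ second. Some member of group $j$ gets neither $o$ nor $x_j$ in any matching of the menu; give her value $1/2$ for both. The at most $K$ agents who get $o$ in some matching of the menu have value $1/n$ for every item. All other agents value only $o$. Every matching in the menu has welfare at most $K/n$, while $\OPT\ge g/2$.
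\end{proof}

\begin{theorem}\label{thm:lower2}
$C_n(K)=\Omega(\sqrt{n/\ln(2K)})$. Moreover, if $K\to\infty$ and $\ln K=o(n)$, then $C_n(K)\ge(1-o(1))\sqrt{n/(2\ln K)}$.
\end{theorem}
\begin{proof}
Let $g$ and $h$ be positive integers with $h\le q:=\lfloor(n-1)/g\rfloor$. Everybody ranks $o$ first. There are $g$ disjoint groups of $q$ agents. Each group has $h$ items of its own, which its members rank right after $o$ in a common order.

Independently in each group, choose a uniformly random sequence of $h$ distinct members. Let $\gamma_r=\ln((h+1)/r)$. The $r$-th chosen member has value $\gamma_r/(h+1)$ for each of the first $r$ items of her group, and puts the rest of her value on $o$. This agrees with her ranking, because $(r+1)\gamma_r\le2r\gamma_r\le h+1$. All other agents value only $o$. With $S_h=\sum_{r\le h}\gamma_r$, we have $\OPT\ge gS_h/(h+1)$.

Fix a matching $\mu$. Say that the $r$-th chosen member of a group \emph{hits} if she gets one of its first $r$ items, and let $X_\mu$ be the sum of $\gamma_r$ over all hits in all groups. Then $\SW(\mu|\bv)\le1+X_\mu/(h+1)$. In a given group, the members with indices $r_1<\dots<r_k$ all hit with probability at most
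\[
\prod_{a=1}^k\frac{r_a-a+1}{q-a+1}\le\prod_{a=1}^k\frac{r_a}q .
\]
Expanding the product $\prod_r\big(1+(e^{\gamma_r}-1)\mathbf 1[r\text{ hits}]\big)$ in each group, we obtain
\[
\E\, e^{X_\mu}\le\prod_{r=1}^h\Big(1+\frac{h+1-r}q\Big)^g\le\exp\Big(\frac{gh(h+1)}{2q}\Big).
\]
By Jensen's inequality, $\E\max_\mu X_\mu\le\ln\sum_\mu\E\, e^{X_\mu}\le\ln K+gh(h+1)/(2q)$, where $\mu$ ranges over the menu. Consequently,
\begin{equation}\label{eq:lower}
C_n(K)\ge\frac{gS_h}{h+1+\ln K+gh(h+1)/(2q)} .
\end{equation}
The first claim is trivial if $\ln(2K)>n/16$. Otherwise it follows from \eqref{eq:lower} with $h=1$ and $g=\lceil\sqrt{n\ln(2K)}\rceil$. For the second claim, fix $h$ and let $g=\lceil\sqrt{2n\ln K}/h\rceil$, so that $q\to\infty$. The right-hand side of \eqref{eq:lower} is then
\[
(1+o(1))\,\frac{S_h}h\cdot\frac2{2+1/h}\cdot\sqrt{\frac n{2\ln K}} .
\]
By Stirling's formula, $S_h/h\to1$ as $h\to\infty$.
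\end{proof}

This proof averages over a fixed distribution of instances. It therefore also applies to randomized mechanisms, even if the prediction may depend on their coins.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The lower bounds are Theorems~\ref{thm:lower1} and~\ref{thm:lower2}. For the upper bound in (i), we may assume that $n$ is large. Take $A$ and $\alpha_0$ from Theorem~\ref{thm:upper} with $\delta=1/10$. If $K<n^{2A}$, use Theorem~\ref{thm:short}. Otherwise, use Theorem~\ref{thm:upper} with $\alpha=\min\{\alpha_0,\sqrt{\ln K/(2n)}\}$. For (ii), fix $\delta$ and use Theorem~\ref{thm:upper} with $(\frac12+3\delta)\alpha^2n=\ln K-A\ln n$. This $\alpha$ lies in the permitted range for large $n$. Then let $\delta\to0$.
\end{proof}

\subsection{The Exact Tradeoff for Items with Many Copies}
Suppose now that the $n$ items consist of at most $\ell$ \emph{types}, and that type $x$ has a known number $c_x\ge1$ of copies. The agents rank the types, and have unit-sum values over them. We still have $\OPT\ge1$. The robustness argument and Lemmas~\ref{lem:sample} and~\ref{lem:levels} apply with the same proofs. Let $K_{n,\ell}(\alpha)$ be the least $K$ with which consistency $1/\alpha$ is achievable on all such instances.

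\begin{theorem}\label{thm:copies}
Fix $\alpha\in(0,1)$, and let $Z(\alpha)$ be as in \eqref{eq:Z}. If $\ell\to\infty$ and $\ell=o(n/\log n)$, then
\[
\frac1n\ln K_{n,\ell}(\alpha)\longrightarrow\ln Z(\alpha).
\]
\end{theorem}

Write $\KL$ for relative entropy, and let $\varphi(\theta)$ be the relative entropy of $\kappa_\theta$ with respect to the uniform density. That is,
\[
\varphi(\theta)=\alpha\ln\frac\alpha\theta+(1-\alpha)\ln\frac{1-\alpha}{1-\theta}\ \text{ for }\theta<\alpha,\qquad\varphi(\theta)=0\ \text{ for }\theta\ge\alpha .
\]
The function $\varphi$ is non-increasing, and $Z:=Z(\alpha)=\int_0^1e^{\varphi(t)}dt$. Let $\psi=e^\varphi/Z$, which is a probability density on $(0,1]$.

\begin{mechanism}\label{mech:cutoffs}
A list of time vectors is fixed in advance, given the rankings. The prediction names a front, a vector $(t_i)_{i\in N}$ from the list, and a cutoff $\theta_x\in[0,1]$ for each type, which is a multiple of $n^{-3}$. The front picks first. Every other agent $i$ requests her favorite type $x$ with $\theta_x\ge t_i$, if there is one. Requests are served while copies last, and the matching is completed arbitrarily.
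\end{mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:copies}, upper bound]
Let $1/\delta$ be a large integer, and let $s_0=\lceil\delta2^{-1/\delta}n\rceil$. We apply Lemma~\ref{lem:sample} to the following random menu. Draw the times independently from $\psi$. Include the outcome of Mechanism~\ref{mech:cutoffs} for all cutoff vectors and all $(s,\delta)$-fronts with $s\le\delta n$. By \eqref{eq:fronts} and $\ell\log n=o(n)$, the size of this menu satisfies $\ln K_0\le O(\delta\ln(1/\delta))n+o(n)$. All asymptotic estimates below are uniform over the instances.

Fix $\bv$. The intervals $(s,2s]$ with $s=2^js_0$ and $0\le j<1/\delta$ are disjoint, so one of them has weight at most $\delta\OPT$. Fix this $s$, which is at most $\delta n$ for large $n$. Take the front $F=\{1,\dots,s\}$ with the levels of Lemma~\ref{lem:levels}. Then
\begin{equation}\label{eq:light}
\text{any $s$ agents outside $F$ have total weight at most $\delta\OPT$.}
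\end{equation}

\noindent{\bf Step 1: Cutoffs that clear the market.}
Let $\tau\in(0,\alpha)$ be a constant to be chosen later. Given real cutoffs $\theta=(\theta_x)$, let the deadline of agent $i$ be $d_i=\theta_{\mu^*(i)}$. Let all $n$ agents draw their times independently, agent $i$ from $\nu_i=\kappa_{\max\{d_i,\tau\}}$, and let all of them make requests. Write $D_x(\theta)$ for the expected number of requests for $x$.

Agent $i$ requests $x$ exactly when $t_i$ is at most $\theta_x$ and exceeds the cutoffs of all types that she prefers to $x$. The density $\nu_i$ is bounded by $1/\tau$, and is continuous in $\theta$ in the $L^1$ norm. Hence $D_x$ is continuous. By Brouwer's theorem, the map that replaces each $\theta_x$ by the projection of $\theta_x+c_x-D_x(\theta)$ onto $[0,1]$ has a fixed point. At this point no cutoff is $0$, because $\theta_x=0$ implies $D_x=0<c_x$. Therefore $D_x\le c_x$ for all $x$, with equality if $\theta_x<1$. We fix these cutoffs.

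\medskip\noindent{\bf Step 2: The cost of the tilt.}
Let $\bar\nu=\frac1n\sum_i\nu_i$. Only agents with time at most $u$ request types with cutoff at most $u$. So, for every $u<1$,
\begin{equation}\label{eq:dom}
|\{i:d_i\le u\}|=\sum_{x:\theta_x\le u}c_x=\sum_{x:\theta_x\le u}D_x\le n\,\bar\nu([0,u]).
\end{equation}
Since $\varphi$ is non-increasing and vanishes near $1$, this implies $\sum_i\varphi(d_i)\le n\,\E_{\bar\nu}[\varphi]<\infty$. Hence
\begin{equation}\label{eq:KL}
\sum_i\KL(\nu_i\|\psi)=\sum_i\varphi(\max\{d_i,\tau\})-n\,\E_{\bar\nu}[\varphi]+n\ln Z\le n\ln Z .
\end{equation}
By convexity, $\KL(\bar\nu\|\psi)\le\ln Z$. Applying the data processing inequality to the event $[0,\tau]$, we get
\[
\bar\nu([0,\tau])\le\frac{\ln(2Z)}{\ln(1/\psi([0,\tau]))} .
\]
We choose $\tau$, depending only on $\alpha$ and $\delta$, so that the right-hand side is at most $\delta2^{-1/\delta}$. By \eqref{eq:dom}, at most $s$ agents then have $d_i<\tau$.

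\medskip\noindent{\bf Step 3: The welfare.}
Under the product of the $\nu_i$, each of the following events has probability $1-o(1)$.
\begin{itemize}
\item Rounding the cutoffs up to multiples of $n^{-3}$ changes no request. Indeed, some time falls in a rounding gap with probability at most $n\ell n^{-3}/\tau$.
\item The requests exceed the supplies by at most $s$ in total. The number of requests for $x$ has mean and variance at most $c_x$, so the expected total excess is at most $\sum_x\sqrt{c_x}\le\sqrt{\ell n}=o(s)$.
\item The agents $i\notin F$ with $t_i\le d_i$ weigh at least $\alpha w(N\setminus F)-2\delta\OPT$. Each agent with $d_i\ge\tau$ meets her deadline with probability at least $\alpha$. So by \eqref{eq:light} the mean of this weight is at least $\alpha w(N\setminus F)-\delta\OPT$, and its variance is at most $\OPT^2/s$.
\item $\sum_i\ln(\nu_i(t_i)/\psi(t_i))\le n(\ln Z+\delta)$. This follows from \eqref{eq:KL} and Chebyshev's inequality. The terms have bounded variance because $1-\alpha\le\nu_i\le1/\tau$ and $\varphi$ is square integrable.
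\end{itemize}
Suppose that all four events hold. An agent who meets her deadline requests a type that satisfies her. The front uses $s$ copies, so at most $2s$ requests are not served. By \eqref{eq:light}, the welfare is at least
\[
(1-\delta)w(F)+\alpha w(N\setminus F)-4\delta\OPT\ge(\alpha-5\delta)\OPT .
\]
The fourth event bounds the likelihood ratio. So for large $n$, the four events hold together with probability at least $\frac12e^{-n(\ln Z+\delta)}$ when the times are drawn from $\psi$. Lemma~\ref{lem:sample} now gives a menu of size $\exp\big(n(\ln Z+O(\delta\ln(1/\delta))+o(1))\big)$ that guarantees $(\alpha-6\delta)\OPT$. Finally, apply this with $\alpha+6\delta$ in place of $\alpha$ and let $\delta\to0$, using the continuity of $Z(\cdot)$ on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}, lower bound]
Fix an integer $J>1/\alpha$; eventually $\ell\ge J+1$. For $j\in[J]$, let
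\[
u_j=\frac jJ,\qquad Z_J=\frac1J\sum_{k=1}^Je^{\varphi(u_k)},\qquad f_j=\frac{e^{\varphi(u_j)}}{JZ_J}.
\]
Let $\gamma_j=\ln\frac{\alpha(1-u_j)}{(1-\alpha)u_j}$ if $u_j<\alpha$, and $\gamma_j=0$ otherwise. Substituting shows that
\begin{equation}\label{eq:identity}
u_je^{\gamma_j}+1-u_j=e^{\alpha\gamma_j-\varphi(u_j)} .
\end{equation}
There is one copy of a type $o$, and $c_j=f_jn+O(1)$ copies of each type $j\in[J]$, where $\sum_jc_j=n-1$. Everybody ranks $o\succ1\succ\dots\succ J$, and one special agent values only $o$. The other agents are labeled uniformly at random, subject to exactly $c_j$ of them having label $j$. Let $\Gamma=(J+1)\max_j\gamma_j$. An agent with label $j$ has value $\gamma_j/\Gamma$ for each of the types $1,\dots,j$, and puts the rest of her value on $o$. Thus $\OPT\ge S/\Gamma$, where $S=\sum_jc_j\gamma_j$.

Fix a matching $\mu$. If the special agent does not hold $o$, let her swap with its holder. Then let $X_\mu$ be the sum of $\gamma_j$ over all $j$ and all agents with label $j$ who hold one of the types $1,\dots,j$. The original matching has welfare at most $1+X_\mu/\Gamma$.

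By symmetry, $X_\mu$ keeps its distribution if we fix the labels and instead assign the types by a uniformly random sequence in $[J]^{n-1}$ that has $c_j$ entries equal to $j$. By Stirling's formula, there are at least $n^{-O(1)}\prod_jf_j^{-c_j}$ such sequences, where the constants depend on $J$ and $\alpha$. We bound the sum of $e^{X_\mu}$ over these sequences by the sum over all of $[J]^{n-1}$, which factorizes. Using \eqref{eq:identity}, we get
\[
\E\, e^{X_\mu}\le n^{O(1)}\prod_j\big(f_jJ(u_je^{\gamma_j}+1-u_j)\big)^{c_j}=n^{O(1)}e^{\alpha S}Z_J^{-(n-1)} .
\]
If a menu of size $K$ guarantees $\alpha\OPT$, then for every labeling one of its matchings has $X_\mu\ge\alpha S-\Gamma$. So $e^{\alpha S-\Gamma}\le\sum_\mu\E\, e^{X_\mu}$, which gives $K\ge n^{-O(1)}Z_J^{n-1}$. Finally, $Z_J\to Z$ as $J\to\infty$, by dominated convergence.
\end{proof}

\subsubsection*{Prediction Error}
All of our matching mechanisms tolerate errors in the values from which the prediction is computed. Suppose that the prediction is accurate for a profile $\hat\bv$ that agrees with $\succ$, and that $\hat v_i(x)/\eta_1\le v_i(x)\le\eta_2\hat v_i(x)$ for all $i$ and $x$. Passing from $\hat\bv$ to $\bv$ multiplies the optimum by at most $\eta_2$, and divides the welfare of the output by at most $\eta_1$. A mechanism with consistency $C$ and robustness $n^2$ therefore has distortion at most $\min\{\eta_1\eta_2C,\,n^2\}$.

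\section{Conclusion and Open Problems}
We have determined what a prediction of a given length can do for utilitarian distortion, whatever it encodes. In voting, the asymptotic benefit arrives all at once, at about $\log_2m$ bits. In matching, it is spread over all lengths, and a number of bits that is far smaller than the number of agents already beats every ordinal lottery by a polynomial factor.

The main question left open is whether the formula of Theorem~\ref{thm:copies} also holds when all $n$ items are distinct. It agrees with Theorem~\ref{thm:main} at both ends, since $\ln Z(\alpha)\sim\alpha^2/2$ as $\alpha\to0$ and $\ln Z(1-\varepsilon)\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$. In between, our proof needs demand to concentrate and the cutoffs to be cheap to describe, and both properties fail with single copies. It would also be interesting to reach the optimal bounds with lists of orders that can be constructed and searched in polynomial time, and to find the best tradeoff when each part of the prediction may depend on the values of only one agent.

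\end{document}
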